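# Secure Planning Without Binary Counters: A Short Proof of NEXPTIME-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eiter, Faber, Leone, Pfeifer and Polleres proved that deciding the existence of a secure (conformant) plan in the propositional language $\mathcal K$, with the plan length given in binary, is NEXPTIME-complete, even for plain planning domains. We give a shorter proof, directly from Turing machines. As in their proof, each trajectory watches one tape cell. However, we lay the tape out on a product of small cycles and record only the position of that cell relative to the head. A head move then merely permutes fluents, so no addresses have to be incremented, decremented or compared. Apart from the rules that every plain domain must contain, the reduction has ten rule schemata, and it uses no strong negation. We also give compact derivations of the other entries in their complexity table.

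**Keywords:** Answer sets, computational complexity, conformant planning, secure planning

## 1 Introduction

An agent that does not know its initial state needs a plan which works from every state it might be in. Such plans are called *conformant* or *secure*. A small domain description may admit exponentially many states, and a secure plan has to serve all of them with the same actions.

Eiter et al. [4] determined the cost of this requirement for their logic-based planning language $\mathcal K$. Their strongest complexity result [4, Theorem 5.6] states that propositional secure planning, with the plan length in binary, is NEXPTIME-complete. This holds already for *plain* domains, in which actions are deterministic and are executed one at a time. The present paper simplifies the proof of this theorem.

### 1.1 A Brief Overview of the Proof

A single state is too small to hold an exponentially long tape. The reduction in [4] therefore assigns one tape cell to each initial state, and lets the plan list the instructions that the machine executes. Each trajectory must then detect when the head is on its cell. For this purpose it stores the cell address and the head address in binary. Most of the construction serves to maintain and compare these two numbers.

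We keep the division of the tape among trajectories, but dispense with both numbers. First, a machine that starts on a blank tape treats all cells alike, so only the *offset* between the cell and the head matters. Second, the offset is only ever shifted and tested for zero. It can thus be kept as its residues modulo $1,2,\ldots,k$, with one fluent for each possible residue. Shifting is the single rule

$$\texttt{caused } r_{j,a-d} \texttt{ after } \tau,\ r_{j,a},$$

where $d$ is the direction of instruction $\tau$, and the zero test is a single conjunction. As $\operatorname{lcm}(1,\ldots,k)$ is exponential in $k$, polynomially many fluents suffice.

### 1.2 Contributions

**(1)** We prove [4, Theorem 5.6] at full strength (Theorem 4.3). The 26 displayed rules and rule schemata which handle addresses and the input word in [4] are replaced by three. The proof relies on no earlier hardness result and on no lemma of [4]. Its one arithmetic ingredient is proved in three sentences.

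**(2)** For completeness, we derive the rest of the complexity table of [4], and its results on sequential plans of fixed length. These arguments are standard or are condensed from [4]. One side clause of [4, Theorem 5.5], which is not part of the table, is omitted because it would collapse the Polynomial Hierarchy (see Section 3.2).

### 1.3 Structure of the Paper

Section 2 recalls the language, and Section 3 states the problems and results. Section 4 contains the proofs; the main theorem needs only its opening paragraphs and Section 4.2. Section 5 compares the proof with earlier ones, and Section 6 concludes.

## 2 Language $\mathcal K$

We recall the propositional part of the language of [4].

### 2.1 Basic Syntax

A *planning domain* has finite sets of fluents and actions. A *fluent literal* is a fluent $f$ or its strong negation $\neg f$. The `always` section of the domain contains *causation rules* and *executability conditions*, of the forms

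$$\texttt{caused } \ell \texttt{ if } B \texttt{ after } C \qquad\text{and}\qquad \texttt{executable } \alpha \texttt{ if } C.$$

Here $\ell$ is a fluent literal or `false`, $\alpha$ is an action, $B$ is a list of fluent literals, and $C$ is a list of fluent literals and actions. Members of $B$ and $C$ may be preceded by the default negation `not`. Empty parts are omitted, and a causation rule written without an `after`-part is *static*.

The `initially` section contains further static rules, which concern initial states only. The macro `total` $f$ stands for the two rules `caused` $f$ `if not` $\neg f$ and `caused` $\neg f$ `if not` $f$. It may carry an `after`-part, which is then attached to both.

A *planning problem* is a domain together with a query $\mathit{Goal}\ ?\ (N)$. The goal is a list of possibly default-negated fluent literals, and the plan length $N$ is written in binary.

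Domains in [4] may also have a stratified background program, which fixes the values of type literals and the legal fluents and actions. In the propositional case it can be evaluated and eliminated in polynomial time. We therefore take it to be empty.

### 2.2 Semantics

A *state* is a consistent set of fluent literals. A list is *true* in a set if the set contains all members of the list that occur without `not`, and none that occur with it.

Let $R$ be a set of static rules and $s$ a state. The *reduct* of $R$ by $s$ results from deleting each rule that contains some `not` $\ell$ with $\ell\in s$, and then erasing the remaining default-negated literals. We call $s$ an *answer set* of $R$ if it is the least set closed under this reduct [6]. In particular, `false` must not be derived.

**Definition 2.1** The *legal initial states* are the answer sets of the static rules of both sections.[^1] A set $A$ of actions is *executable* in a state $s$ if every $\alpha\in A$ has an executability condition whose body is true in $s\cup A$. In that case, take the causation rules of the `always` section whose (possibly empty) `after`-parts are true in $s\cup A$, and erase these parts. The answer sets of the resulting program are the *successors* of $s$ under $A$. If $A$ is not executable in $s$, there are no successors.

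[^1]: Whether a rule is static is decided before any reduct is taken. This is the intended reading of [4], since otherwise the last rule in Definition 3.1 would exclude all initial states.

Whether a given state is a legal initial state, or a successor of $s$ under $A$, can be checked in polynomial time by forming the reduct and computing its least closed set.

**Definition 2.2** A *trajectory* along $\langle A_1,\ldots,A_t\rangle$ is a sequence $s_0,\ldots,s_t$ in which $s_0$ is a legal initial state and each $s_i$, $i\ge1$, is a successor of $s_{i-1}$ under $A_i$. The sequence $P=\langle A_1,\ldots,A_N\rangle$ is an *optimistic plan* if the goal is true at the end of some trajectory along $P$. It is *secure* if, moreover, every trajectory along a proper prefix of $P$ can be extended under the next action set, and the goal is true at the end of every trajectory along $P$. It is *sequential* if $|A_t|\le1$ for all $t$.

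Let $S_0$ be the set of legal initial states, and let $S_t$ be the set of successors under $A_t$ of members of $S_{t-1}$. Thus $S_t$ consists of the last states of the trajectories along $\langle A_1,\ldots,A_t\rangle$. Hence $P$ is a secure plan iff

- **(S1)** $S_0\neq\emptyset$;
- **(S2)** for $t=1,\ldots,N$, every state in $S_{t-1}$ has a successor under $A_t$;
- **(S3)** the goal is true in every state in $S_N$.

## 3 Complexity of $\mathcal K$

### 3.1 Main Problems Studied

Each of the following takes a propositional planning problem as input.

**Optimistic Planning** Is there an optimistic plan?

**Security Checking** Is a given plan, which is promised to be optimistic, secure?

**Secure Planning** Is there a secure plan?

A domain is *deterministic* if no state has two successors under the same action set. A class of domains is *proper* if the existence of a successor can be decided in polynomial time from the domain, the state and the action set.

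**Definition 3.1** ([4]) A domain with empty background knowledge and actions $\alpha_1,\ldots,\alpha_n$ is *plain* if

1. the bodies of its executability conditions mention no actions;
2. no causation rule in its `always` section has `not` in the `if`-part;
3. it contains the *mandatory rules*

$$\begin{array}{ll}
\texttt{caused false after }\alpha_i,\ \alpha_j. & 1\le i<j\le n\\
\texttt{caused false after not }\alpha_1,\ldots,\texttt{not }\alpha_n.
\end{array}$$

The mandatory rules exclude exactly the action sets that are not singletons. Under condition 2, the program that defines the successors contains no `not`, so its least closed set is the only candidate. The domains that satisfy condition 2 are therefore deterministic and form a proper class.

### 3.2 Overview of Results

Table 1 shows the classification obtained in [4]. Our main subject is the pair of NEXPTIME entries.

| domains | fixed plan length | arbitrary plan length |
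|---|---|---|
| general | NP / $\Pi_2^P$ / $\Sigma_3^P$ | PSPACE / $\Pi_2^P$ / **NEXPTIME** |
| proper | NP / co-NP / $\Sigma_2^P$ | PSPACE / co-NP / **NEXPTIME** |

Table 1: Completeness results for propositional Optimistic Planning / Security Checking / Secure Planning.

The upper bounds in the second row hold for every proper class, and the lower bounds hold for the class given by condition 2. For fixed plan length, the upper bounds hold for every constant, and the reductions use length 0 or 1, as in [4].

We note that [4, Theorem 5.5(b)] also asserts the $\Sigma_2^P$ lower bound for plain domains, although its reduction uses concurrent actions. Plans in plain domains are sequential, so that case lies in $\mathrm D^P$ by [4, Theorem 5.7(b)], which is Theorem 4.4(d) below. It is thus not $\Sigma_2^P$-hard unless the Polynomial Hierarchy collapses. We prove this bound for deterministic proper domains. The NEXPTIME theorem is not affected.

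## 4 Derivation of Results

We use nondeterministic Turing machines with one two-way infinite tape. Such a machine has disjoint sets $Q$ of control states and $\Gamma$ of symbols, a start state $q_0$, one accepting state $q_{acc}$, and a blank $\sqcup$. An *instruction* $\tau=(q,\sigma,\sigma',d,q')$ is *applicable* if the machine is in state $q$ and reads $\sigma$. It writes $\sigma'$, moves the head by $d\in\{-1,0,1\}$, and enters $q'$. A *run* is a sequence of successively applicable instructions, starting in $q_0$ on the blank tape.

Fix a language $L$ in NEXPTIME and an exponential-time machine for it. Given a word $w$, we can build in polynomial time a machine $M$ that writes $w$ on the blank tape, returns to its first cell, and then behaves like the fixed machine. We let $M$ idle in $q_{acc}$ by the instructions $(q_{acc},\sigma,\sigma,0,q_{acc})$. For a suitable $m\ge1$, polynomial in $|w|$, we then have

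$$w\in L\iff M\text{ has a run of exactly }N=2^m\text{ steps that ends in }q_{acc}.\tag{$*$}$$

The tape may be *wrapped* onto a finite abelian group $G$ with a chosen element $e$. This means that the cells are the elements of $G$, the head starts at $0$, and a move by $d$ adds $de$.

Suppose that no run of at most $N$ steps on the ordinary tape visits more cells than the order of $e$. The visited cells form an interval, so $i\mapsto ie$ is injective on them. By induction on the number of steps, the same symbols are read and the same instructions are applicable on both tapes. Hence $(*)$ also holds on the wrapped tape.

### 4.1 Optimistic Planning

Addressing cells relative to the head is easiest when the whole tape fits into one state.

**Theorem 4.1** *Propositional Optimistic Planning, with the plan length in binary, is* PSPACE*-complete. It remains so for plain domains.*

**Proof.** For membership, guess a trajectory one step at a time, keeping only the current transition and the step number. This suffices because NPSPACE $=$ PSPACE by Savitch's theorem [9].

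For hardness, let $L$ be in PSPACE. We may then assume in $(*)$ that $M$ visits at most $k$ cells, with $k$ polynomial in $|w|$. Wrap the tape onto $\mathbb Z_k$ with $e=1$. The actions are the instructions. The fluents are the control states and, for $\rho\in\Gamma$ and $a\in\mathbb Z_k$, a fluent $\rho_a$ saying that the cell at offset $a$ from the head holds $\rho$.

The `initially` section consists of the facts $q_0$ and $\sqcup_a$ for all $a$. The `always` section contains the mandatory rules and, for each $\tau=(q,\sigma,\sigma',d,q')$,

$$\begin{array}{ll}
\texttt{executable }\tau\texttt{ if }q,\ \sigma_0.\\
\texttt{caused }q'\texttt{ after }\tau.\\
\texttt{caused }\sigma'_{-d}\texttt{ after }\tau.\\
\texttt{caused }\rho_{a-d}\texttt{ after }\tau,\ \rho_a. & \rho\in\Gamma,\ a\neq0
\end{array}$$

This domain is plain, and its only initial state describes the start configuration. In a state that describes a configuration, $\{\tau\}$ is executable iff $\tau$ is applicable, and the successor describes the next configuration. By $(*)$, the query $q_{acc}\ ?\ (N)$ has an optimistic plan iff $w\in L$. □

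### 4.2 Secure Planning

For an exponentially long tape we need an element of exponential order. The following classical estimate provides one; for the argument, see Nair [8].

**Lemma 4.2** *For every $m\ge1$, we have $\operatorname{lcm}(1,\ldots,2m+1)\ge4^m$.*

**Proof.** The integral $I=\int_0^1(x(1-x))^m\,dx$ satisfies $0<I\le4^{-m}$. Its integrand is a polynomial of degree $2m$ with integer coefficients. Integrating term by term shows that $I\cdot\operatorname{lcm}(1,\ldots,2m+1)$ is an integer, hence at least $1$. □

**Theorem 4.3** *Propositional Secure Planning, with the plan length in binary, is* NEXPTIME*-complete. It remains so for plain (hence deterministic) domains, even without strong negation.*

**Proof.** *Membership.* An input of size $n$ has at most $3^n$ states and plan length below $2^n$. Guess the plan, compute $S_0,\ldots,S_N$ by trying all states and pairs of states, and check (S1)–(S3). This takes exponential time.

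*Hardness.* Take $M$ and $N=2^m$ as in $(*)$, and let $k=2m+1$. Wrap the tape onto

$$G=\mathbb Z_1\times\mathbb Z_2\times\cdots\times\mathbb Z_k,\qquad e=(1,\ldots,1).$$

The order of $e$ is $\operatorname{lcm}(1,\ldots,k)\ge4^m\ge N+1$, so $(*)$ remains valid.

The actions are the instructions of $M$. The fluents are the elements of $Q\cup\Gamma$, a fluent $\mathit{here}$, and fluents $r_{j,a}$ for $1\le j\le k$ and $a\in\mathbb Z_j$. In the rules below, $j$ and $a$ range over these values, $\rho$ ranges over $\Gamma$, and $\tau=(q,\sigma,\sigma',d,q')$ ranges over the instructions.

The `initially` section is

$$\begin{array}{rl}
(1)&\texttt{caused }r_{j,a}\texttt{ if not }r_{j,b_1},\ldots,\texttt{not }r_{j,b_{j-1}}.\\
(2)&\texttt{caused }q_0.\\
(3)&\texttt{caused }\sqcup.
\end{array}$$

where $b_1,\ldots,b_{j-1}$ lists $\mathbb Z_j\setminus\{a\}$. The `always` section consists of the mandatory rules and

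$$\begin{array}{rl}
(4)&\texttt{caused }\mathit{here}\texttt{ if }r_{1,0},\ldots,r_{k,0}.\\
(5)&\texttt{executable }\tau\texttt{ if }q,\ \sigma.\\
(6)&\texttt{executable }\tau\texttt{ if not }\mathit{here}.\\
(7)&\texttt{caused }q'\texttt{ after }\tau.\\
(8)&\texttt{caused }r_{j,a-d}\texttt{ after }\tau,\ r_{j,a}.\\
(9)&\texttt{caused }\sigma'\texttt{ after }\tau,\ \mathit{here}.\\
(10)&\texttt{caused }\rho\texttt{ after }\rho,\ \texttt{not }\mathit{here}.
\end{array}$$

The query is $q_{acc}\ ?\ (N)$. The domain is plain and has no strong negation. Since there are $O(k^2)$ fluents $r_{j,a}$ and $N$ has $m+1$ bits, the problem can be written down in polynomial time.

A configuration $\gamma=(p,h,f)$ consists of a control state $p$, a head position $h\in G$, and tape contents $f:G\to\Gamma$. Its *view* from a cell $c\in G$ is the state

$$v(\gamma,c)=\{p,\ f(c)\}\ \cup\ \{r_{j,\,c_j-h_j}\mid1\le j\le k\}\ \cup\ \{\mathit{here}\mid c=h\}.$$

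Let $V(\gamma)=\{v(\gamma,c)\mid c\in G\}$. We check three facts.

**(i)** *The set of legal initial states is $V(\gamma_0)$, where $\gamma_0$ is the start configuration.*

The static rules are (1)–(4). By (1), an answer set contains $r_{j,a}$ iff it contains no $r_{j,b}$ with $b\ne a$. It thus selects exactly one residue $c_j$ for each $j$, that is, a cell $c\in G$. For any such selection, the reduct of (1) consists of the facts $r_{j,c_j}$. Closing these under (2)–(4) gives exactly $v(\gamma_0,c)$.

**(ii)** *The set $\{\tau\}$ is executable in every state of $V(\gamma)$ iff $\tau$ is applicable in $\gamma$.*

In the views from cells $c\neq h$ it is executable by (6). In the view from $h$ only (5) can apply, and it does so iff $p=q$ and $f(h)=\sigma$.

**(iii)** *If $\tau$ leads from $\gamma$ to $\gamma'$, then $v(\gamma',c)$ is the unique successor of $v(\gamma,c)$ under $\{\tau\}$.*

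No mandatory rule fires. Rule (7) yields the new control state. Rule (8) yields the coordinates of the new offset $c-(h+de)$, and (4) adds $\mathit{here}$ iff this offset is zero. The new symbol in $c$ comes from (9) if $c=h$, and from (10) otherwise. Nothing else is derived.

Now consider any sequence $\langle A_1,\ldots,A_N\rangle$. By (i), $S_0=V(\gamma_0)$, so (S1) holds. Suppose that $S_{t-1}=V(\gamma)$. By the mandatory rules, (ii) and (iii), condition (S2) holds at step $t$ iff $A_t=\{\tau\}$ for an instruction $\tau$ applicable in $\gamma$. In that case $S_t=V(\gamma')$ for the resulting configuration $\gamma'$. Finally, the views of a configuration contain $q_{acc}$ iff this is its control state.

By induction, the secure plans are exactly the sequences $\langle\{\tau_1\},\ldots,\{\tau_N\}\rangle$ for which $\tau_1,\ldots,\tau_N$ is a run ending in $q_{acc}$. By $(*)$, one exists iff $w\in L$. □

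### 4.3 Security Checking and Fixed Plan Length

The remaining entries lie in the Polynomial Hierarchy. We merge the reductions of [4] for them into one construction.

We use the following standard facts about CNFs $\phi$ and $\psi$ [9, 12]. Deciding $\exists X\phi$, $\forall X\exists Y\phi$ and $\exists Z\forall X\exists Y\phi$ is complete for NP, $\Pi_2^P$ and $\Sigma_3^P$, respectively. By complementation, deciding $\forall X\neg\phi$ and $\exists Z\forall X\neg\phi$ is complete for co-NP and $\Sigma_2^P$, respectively. Deciding whether $\psi$ is satisfiable and $\phi$ is not is complete for $\mathrm D^P$, the class of intersections of an NP language with a co-NP language.

**Theorem 4.4** *For propositional planning problems:*

*(a) Optimistic Planning with fixed plan length is* NP*-complete, also for plain domains.*

*(b) Security Checking is $\Pi_2^P$-complete in general and* co-NP*-complete for proper domains. Both lower bounds hold for sequential plans of fixed length, the second for plain domains.*

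*(c) Secure Planning with fixed plan length is $\Sigma_3^P$-complete in general and $\Sigma_2^P$-complete for proper domains, even deterministic ones.*

*(d) The existence of a secure sequential plan of fixed length is $\Pi_2^P$-complete in general and $\mathrm D^P$-complete for proper domains, even plain ones.*

**Proof.** *Membership.* For (a), guess a plan and a trajectory.

For the other parts, note that (S1) is an NP condition, which does not depend on the plan and holds whenever an optimistic plan exists. The conjunction of (S2) and (S3) fails iff some trajectory along a prefix of the plan gets stuck, or completes the plan and misses the goal. Such a trajectory can be guessed. Being stuck is tested by one NP query, or in polynomial time for proper domains. The conjunction is therefore in $\Pi_2^P$, respectively co-NP, which gives (b).

For (c), first guess the plan and an initial state. For (d), there are only polynomially many candidate plans, and both $\Pi_2^P$ and co-NP are closed under disjunctions of polynomially many instances. It remains to conjoin (S1).

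*Hardness.* Let $\phi$ be a CNF over disjoint sets of variables $X,Y,Z$. The domain $PD_\phi$ has these variables, $\mathit{start}$ and $\mathit{bad}$ as fluents. Its actions are $\alpha$ and $\alpha_z$ for $z\in Z$, all unconditionally executable. Its `initially` section contains `caused` $\mathit{start}$, and `total` $x$ for each $x\in X$. Writing $\bar\ell$ for the complement of $\ell$, its other causation rules are

$$\begin{array}{ll}
\texttt{caused }\ell\texttt{ after }\ell. & \ell\text{ a literal over }X\\
\texttt{total }y\texttt{ after }\mathit{start}. & y\in Y\\
\texttt{caused }z\texttt{ after }\alpha_z. & z\in Z\\
\texttt{caused }\neg z\texttt{ after }\mathit{start},\ \texttt{not }\alpha_z. & z\in Z\\
\texttt{caused }\mathit{bad}\texttt{ if }\bar\ell_1,\ldots,\bar\ell_i. & \ell_1\vee\cdots\vee\ell_i\text{ a clause of }\phi
\end{array}$$

There is one initial state for each assignment to $X$. The first action set chooses an assignment to $Z$. There is then one successor for each assignment to $Y$, and it contains $\mathit{bad}$ iff the combined assignment falsifies $\phi$.

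Let $PD_\phi^+$ have the additional rule `caused false if` $\mathit{bad}$ `after` $\mathit{start}$, which removes exactly the successors containing $\mathit{bad}$. The lower bounds are the following special cases.

1. In $PD_\phi^+$, the query `not` $\mathit{bad}\ ?\ (1)$ has a secure plan iff $\exists Z\forall X\exists Y\phi$ is true. This gives the general case of (c).

2. Let in addition $Z=\emptyset$. Then $\langle\{\alpha\}\rangle$ is secure iff some sequential plan is secure, which holds iff $\forall X\exists Y\phi$ is true. To meet the promise of Security Checking, first add one fresh $X$-variable as a disjunct to all clauses. This preserves the truth value and makes the plan optimistic. We obtain the general cases of (b) and (d).

3. If $Y=\emptyset$, then $PD_\phi$ satisfies condition 2 of Definition 3.1. The query $\mathit{bad}\ ?\ (1)$ has a secure plan iff $\exists Z\forall X\neg\phi$ is true. This completes (c).

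4. If $Y=Z=\emptyset$, then adding the mandatory rule for $\alpha$ makes $PD_\phi$ plain. An initial state contains $\mathit{bad}$ iff its assignment falsifies $\phi$. So `not` $\mathit{bad}\ ?\ (0)$ has an optimistic plan iff $\phi$ is satisfiable, which gives (a). The empty plan is secure for $\mathit{bad}\ ?\ (0)$ iff $\phi$ is unsatisfiable. Adding a unit clause on a fresh variable to $\phi$ preserves satisfiability and makes this plan optimistic. This completes (b).

5. Let $\psi$ be a CNF on new variables. Extend the `initially` section in case 4 by `total` $u$ for each variable $u$ of $\psi$, and by `caused false if` $\bar\ell_1,\ldots,\bar\ell_i$ for each clause $\ell_1\vee\cdots\vee\ell_i$ of $\psi$. The empty plan is now secure for $\mathit{bad}\ ?\ (0)$ iff $\psi$ is satisfiable and $\phi$ is not. This completes (d). □

## 5 Related Work

### 5.1 Planning Complexity

The closest proof is that of Eiter et al. [4]. The ideas of using instructions as actions and of giving each trajectory one cell are theirs, as is the membership algorithm. The difference lies in how a trajectory locates its cell. Table 2 counts the displayed rules and rule schemata, leaving out the mandatory rules and the lines that [4] abbreviates by dots.

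| purpose | [4, Theorem 5.6] | Theorem 4.3 |
|---|---|---|
| initializing positions | 2 | 1 |
| loading the input word | 3 | 0 |
| detecting the head | 3 | 1 |
| moving the head | 16 | 1 |
| retaining the cell address | 2 | 0 |
| control state, symbol, executability | 7 | 7 |
| total | 33 | 10 |

Table 2: The two reductions.

In exchange, we use the usual blank-tape normal form, the wrapped tape and Lemma 4.2. There is no carry propagation to verify and no case distinction on the direction of a move.

Without a bound on the plan length, conformant planning is EXPSPACE-complete. Haslum and Jonsson [7] obtained this from the hardness of universality for regular expressions with exponentiation. Rintanen [11] gave a direct simulation that also watches one cell per execution; like [4], it keeps both the index of that cell and the head position. One could alternatively start from a succinct NEXPTIME-complete problem [10], but the machine simulation and its address arithmetic would then lie inside the cited theorem.

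Theorem 4.1 is the counterpart for $\mathcal K$ of Bylander's theorem on STRIPS [1], from which it is derived in [4].

### 5.2 Addressing by Residues

Obtaining a long period from short cycles is an old device, used for instance by Stockmeyer and Meyer [13] for unary languages. Czerner et al. [2] use residues modulo primes to match positions on an exponential tape in an EXPSPACE-hardness proof for regular abstraction frameworks. Gawrychowski et al. [5] use prime encodings in a NEXPTIME-hardness proof that also starts from a machine on a blank tape. A recent reduction of Delb et al. [3] checks one tape cell per Boolean valuation, with binary addresses written into the encoded computation.

Thus neither watched cells nor residues are new. Our contribution is to combine them with head-relative addressing, which reduces a head move to rule (8). We are not aware of an earlier proof of Theorem 4.3 along these lines.

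## 6 Conclusion

We have given a short, direct proof that propositional secure planning in $\mathcal K$, with the plan length in binary, is NEXPTIME-complete, even for plain domains. The reduction also shows how little a single trajectory needs to do. It carries a control state and one symbol, and rotates one token on each of polynomially many short cycles. Requiring one plan to work from every initial placement of the tokens turns these trajectories into an exponentially long tape.
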